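\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb,amsmath}
\begin{document}

\title{Learning Read-Once Functions\\by Counting Modulo $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study learning of read-once functions of $n$ variables in the basis $\{\land,\vee,\neg\}$
when a query returns the number of ones on a subcube modulo $q$. For fixed $\delta>0$ and all
$2\le q\le 2^{(1-\delta)n}$, we find the logarithm of the number of queries up to a constant
factor. Its order depends only on $n$ and the set of prime divisors of $q$. For an odd prime
modulus $p$, polynomially many queries suffice iff $\log p=\Omega(n/\log n)$; adding $\oplus$ to
the basis moves this border to $\log p=\Omega(n)$. In the original basis, the complexity modulo
$3$ is $(3-\sqrt3)^n$ up to a polynomial factor.
\end{abstract}

\newpage

To learn a Boolean function is to identify it within a known class by a sequence of queries,
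each chosen after the previous answers are received. Such an algorithm is called a
{\it conditional diagnostic test} \cite{CY}. Its {\it length} is the number of queries in the
worst case.

A function is {\it read-once in a basis $B$} if it is a constant or has a formula over $B$ in
which no variable is repeated. We work with the bases
$$
B_0=\{\land,\vee,\neg\},\qquad B_2=\{\land,\vee,\oplus,\neg\}.
$$
Following Voronenko \cite{V}, we distinguish two problems. In $Diag$ the unknown function is any
read-once function of $x_1,\dots,x_n$. In $Ess$ all its variables are known to be essential. The
least length of a test for a problem $P$ with queries of type $T$ is denoted by $L_T[P,B](n)$.

Queries at single points learn monotone read-once functions in $O(n^2)$ steps \cite{AHK}, but
in $B_0$ they need $2^n$ steps. For this reason Voronenko introduced queries addressed to a
subcube. They return the number of ones of the function on the subcube ($\Sigma$), or its
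parity ($\oplus$), or tell whether the function is constant there ($\neq$). He proved that
\begin{gather*}
L_{\oplus}[Ess,B_0](n)=O(n^2),\qquad L_{\Sigma}[Diag,B_0](n)=O(n^2),\\
1.5^n\le L_{\oplus}[Diag,B_0](n)=O(n\cdot1.5^n).
\end{gather*}
Voronenko and Chistikov \cite{VC} showed that $Ess$ with parity queries becomes exponential as
soon as the basis $B_0$ is properly extended. Polynomial algorithms are known for queries of
type $\neq$ combined with point queries \cite{CV,C1}, and for queries about the essential
variables of subfunctions \cite{C2}.

Thus the last binary digit of the number of ones leaves $Diag$ exponential, while the whole
number makes it polynomial. In this paper we ask which moduli lie on which side of this border.
For an integer $q\ge2$, a {\it query of type $q$} names a subcube and returns the number of ones
on it modulo $q$. The case $q=2$ is the parity query, and any $q>2^n$ gives the query $\Sigma$.
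To our knowledge, the dependence of the test length on $q$ has not been studied.

All logarithms are binary unless written as $\ln$. We write $N(f)$ for the number of ones of
$f$ and $\mu(f)$ for their fraction among all input vectors. The subfunction of $f$ on a subcube
$C$ is denoted by $f|_C$. We say that $C$ {\it detects} $f$ if $q$ does not divide $N(f|_C)$.

{\bf Claim 1.} {\it For $B\in\{B_0,B_2\}$ and every $q\ge2$,
$$
n\le L_q[Ess,B](n)\le L_q[Diag,B](n).
$$
If $q$ is even, then $L_q[Ess,B_0](n)=O(n^2)$.}

Indeed, on the $2^n$ conjunctions of $n$ literals every answer is $0$ or $1$. The last assertion
follows from \cite{V}, because a residue modulo an even number determines the parity.

{\bf Example.} The function $(x_1\vee x_2)\land(x_3\vee x_4)$ has $9$ ones. After one variable
is fixed, it has $3$ or $6$ ones. So for $q=3$ a subcube detecting it must fix a variable in
each of the two clauses.

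Let $p_1>p_2>\dots>p_\omega$ be the distinct prime divisors of $q$. Put
$$
W(q)=\sum_{i=1}^{\omega}\frac{\log p_i}{\log(i+1)}.
$$
The multiplicities of the primes do not enter this sum. We prove three theorems.

{\bf Theorem 1.} {\it For every $q\ge2$,
$$
L_q[Diag,B_0](n)=O\bigl(n^6\log n\cdot2^{4n/W(q)}\bigr),
$$
with an absolute implied constant. For every $\delta\in(0,1)$ there is $c>0$ such that, for all
sufficiently large $n$ and all $2\le q\le2^{(1-\delta)n}$,
$$
L_q[Diag,B_0](n)\ge2^{cn/W(q)}.
$$
If $q$ is odd, this lower bound also holds for $L_q[Ess,B_0](n)$.}

{\bf Theorem 2.} {\it For both $P=Diag$ and $P=Ess$,
$$
\Omega\bigl(n^{-1}(3-\sqrt3)^n\bigr)\le L_3[P,B_0](n)=O\bigl(n^5\log n\cdot(3-\sqrt3)^n\bigr).
$$}

{\bf Theorem 3.} {\it For both $P=Diag$ and $P=Ess$, uniformly over odd primes $p\le2^n$,
$$
\log L_p[P,B_2](n)=\Theta\left(\frac{n\log\log p}{\log p}+\log n\right).
$$}

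By Theorem 1 and Claim 1, in the range $q\le2^{(1-\delta)n}$ with $\delta$ fixed we have
$$
\log L_q[Diag,B_0](n)=\Theta\left(\frac n{W(q)}+\log n\right).
$$
In this range the problem is therefore polynomial iff $W(q)=\Omega(n/\log n)$. For instance, a
prime modulus with about $n/\log n$ binary digits gives a polynomial test. The much larger moduli
$2^{\lfloor0.99n\rfloor}$ and $3^{\lfloor0.6n\rfloor}$ require $2^{\Omega(n)}$ queries.
The promise that all variables are essential makes the problem quadratic for every even modulus,
but for odd moduli in this range it does not change the order of the exponent. In Theorem 2 we
have $3-\sqrt3\approx1.268$, so for $Diag$ counting modulo $3$ is exponentially better than
parity. The bounds concern the number of queries only, not the running time.

We take from \cite{V} the plan of first detecting a nonzero function by a covering family of
subcubes. Learning is reduced to zero testing in a similar way for arithmetic read-once formulas
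\cite{SV}. Components whose number of solutions is divisible by the modulus, which we use in the
lower bounds, are a standard tool in modular counting; see, for example, \cite{F}.

The main new ingredient is Lemma 2 below. It extends to all primes the parity lemma of \cite{V}:
{\it a read-once function in $B_0$ of $m\ge1$ variables has an odd number of ones iff all $m$
variables are essential.}

For a prime $p$ and a rational $r$, let $\nu_p(r)$ be the exponent of $p$ in $r$, with
$\nu_p(0)=\infty$. If $p$ is odd, then $\nu_p(\mu(f))=\nu_p(N(f))\ge0$, and congruences modulo
powers of $p$ make sense for fractions whose denominator is a power of two. For an odd prime $p$
and an integer $b\ge0$ put
$$
D_xf=\mu(f|_{x=1})-\mu(f|_{x=0}),\qquad V_b(f)=\{x:\ \nu_p(D_xf)<b\}.
$$
The sets $V_b(f)$ grow with $b$ and contain only essential variables.

{\bf Lemma 1.} {\it Let $p$ be an odd prime, let $f$ be a nonconstant read-once function in
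$B_0$, and let $s=|V_b(f)|$, where $b\ge0$.

{\rm(a)} Either $s\ge b\log p$, or $\mu(f)\equiv A\cdot2^{-s}\pmod{p^{b+1}}$ for some integer
$A$ with $0\le A\le2^s$.

{\rm(b)} If $\nu_p(\mu(f))=b$, then $s\ge b\log p$.}

{\bf Proof.} First, (a) implies (b). If $\nu_p(\mu(f))=b$ and the congruence holds, then
$\nu_p(A)=b$. Hence $A\ne0$ and $p^b\le A\le2^s$.

We prove (a), for all $b$ at once, by induction on a formula over $\{\land,\neg\}$. For $b=0$
the first alternative always holds. If $f$ is a variable and $b\ge1$, then $s=1$ and
$\mu(f)=1/2$. Negation preserves $V_b$ and replaces $A$ by $2^s-A$.

Let $f=g\land h$, where $g$ and $h$ are nonconstant and have disjoint sets of variables. Put
$\alpha=\nu_p(\mu(g))$ and $\beta=\nu_p(\mu(h))$. If $\alpha+\beta>b$, then
$\mu(f)=\mu(g)\mu(h)\equiv0\pmod{p^{b+1}}$, and we take $A=0$.

Suppose $\alpha+\beta\le b$. For a variable $x$ of $g$ we have $D_xf=\mu(h)D_xg$, and
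symmetrically for $h$. Therefore $s=s_1+s_2$, where
$$
s_1=|V_{b-\beta}(g)|,\qquad s_2=|V_{b-\alpha}(h)|.
$$
Since $b-\beta\ge\alpha$ and $b-\alpha\ge\beta$, part (b) for $g$ and $h$ gives
$s_1\ge\alpha\log p$ and $s_2\ge\beta\log p$. So if $s_1\ge(b-\beta)\log p$ or
$s_2\ge(b-\alpha)\log p$, then $s\ge b\log p$.

Otherwise, part (a) for $g$ and $h$ gives integers $0\le A_i\le2^{s_i}$ such that
$$
A_12^{-s_1}=\mu(g)+\varepsilon_1,\qquad A_22^{-s_2}=\mu(h)+\varepsilon_2,
$$
where $\nu_p(\varepsilon_1)\ge b-\beta+1$ and $\nu_p(\varepsilon_2)\ge b-\alpha+1$. Each of
$\varepsilon_1\mu(h)$, $\varepsilon_2\mu(g)$ and $\varepsilon_1\varepsilon_2$ is then divisible
by $p^{b+1}$. Thus $A=A_1A_2$ satisfies the congruence.\hfill$\Box$

{\bf Lemma 2.} {\it Let $p$ be any prime and let $f\not\equiv0$ be read-once in $B_0$, possibly
with inessential variables. If $b=\nu_p(N(f))\ge1$, then at least $b\log p$ variables $x$ satisfy
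$$
\nu_p\bigl(N(f|_{x=0})\bigr)<b.
$$}

{\bf Proof.} Let $p=2$. By the parity lemma, $f$ has exactly $b$ inessential variables; this is
also true for $f\equiv1$. Fixing any of them halves $N(f)$.

Let $p$ be odd. Then $f$ is nonconstant, and $|V_b(f)|\ge b\log p$ by Lemma 1(b). For
$x\in V_b(f)$, the exponent of $p$ in $\mu(f|_{x=0})=\mu(f)-\frac12D_xf$ equals
$\nu_p(D_xf)<b$.\hfill$\Box$

Lemma 2 fails in $B_2$, where fixing one variable need not change $\mu$ at all. We use the
following substitute. Fix an odd prime $p$. For a nonconstant $f$, let $r(f)$ be the number of
its essential variables, and let $2^{h(f)}$ be the denominator of $\mu(f)$ in lowest terms. Let
$m(f)$ be the least number of variables that must be fixed to change $\mu(f)$ modulo $p$. We have
$m(f)\le r(f)$, since $f$ takes both values $0$ and $1$.

{\bf Lemma 3.} {\it Every nonconstant read-once function $f$ in $B_2$ satisfies
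$$
m(f)\cdot\min\{h(f),\log p\}\le r(f).
$$}

{\bf Proof.} The inequality is clear if $h(f)=1$, in particular for a variable. Negation
preserves $m$, $h$ and $r$. It remains to consider $f=g_1\circ g_2$ with
$\circ\in\{\land,\oplus\}$, where $g_1,g_2$ are nonconstant, have disjoint sets of variables and
satisfy the inequality.

Put $\chi=\mu$ if $\circ=\land$, and $\chi=1-2\mu$ if $\circ=\oplus$. Then
$\chi(f)=\chi(g_1)\chi(g_2)$, and this remains true after any variables are fixed. If some
$\chi(g_i)$ is exactly zero, then $\circ=\oplus$ and $h(f)=1$. So assume $0<|\chi(g_i)|<1$ for
$i=1,2$. Then $\chi(g_i)\equiv0\pmod p$ implies $h(g_i)>\log p$, and hence
$m(g_i)\log p\le r(g_i)$.

If both $\chi(g_i)$ vanish modulo $p$, then $m(f)\le m(g_1)+m(g_2)$. If only one of them, say
$\chi(g_1)$, vanishes, then $m(f)\le m(g_1)$. In both cases $m(f)\log p\le r(f)$. If neither
vanishes, then $m(f)\le\min\{m(g_1),m(g_2)\}$ and $h(f)\le h(g_1)+h(g_2)$. Therefore
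$$
m(f)\min\{h(f),\log p\}\le\sum_{i=1}^2m(g_i)\min\{h(g_i),\log p\}\le r(f).\eqno\Box
$$

We also need a result of Chistikov and Voronenko \cite[Theorem~3, the case $l=2$]{CV}.

{\bf Statement.} {\it In each of the bases $B_0$ and $B_2$, the problem $Diag$ can be solved
with $O(n^4)$ point queries and queries of type $\neq$.}

In Claims 2--4 the basis $B$ is $B_0$ or $B_2$.

{\bf Claim 2.} {\it Suppose there is a random family of at most $k$ subcubes with the following
property: each read-once function $f\not\equiv0$ in $B$ is detected by some member of the family
with probability at least $\varepsilon$. Then
$L_q[Diag,B](n)=O(k\varepsilon^{-1}n^5\log n)$.}

{\bf Proof.} There are $2^{O(n\log n)}$ read-once functions in $B$. By the union bound,
$O(\varepsilon^{-1}n\log n)$ independent copies of the family detect all nonzero ones with
positive probability. Fix such a set $H$ of $O(k\varepsilon^{-1}n\log n)$ subcubes.

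A point query is a query of type $q$. By the Statement, it suffices to decide with $|H|$ queries
whether the unknown function $f$ is constant on a given subcube $C$. Let $g$ be $f|_C$ regarded
as a function of all $n$ variables. Both $g$ and $\overline g$ are read-once. For $D\in H$, let
$C'$ be obtained from $C$ by treating the free variables of $C$ as $D$ does. Then
$$
N(g|_D)=2^jN(f|_{C'}),\qquad N(\overline g|_D)=|D|-N(g|_D),
$$
where $j$ is the number of variables fixed in $C$ and free in $D$. So the query $C'$ gives both
numbers modulo $q$. Finally, $g$ is constant iff one of $g,\overline g$ is detected by no
member of $H$.\hfill$\Box$

For the lower bounds we use functions of $n$ variables of the form
$$
f=g\land\bigwedge_{x\in\Lambda}x,\eqno(1)
$$
where $\lambda=|\Lambda|\ge2$ and $g\not\equiv0$ is a read-once function in $B$ of the variables
outside $\Lambda$. A {\it random $s$-subcube} is chosen uniformly among the subcubes that fix
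exactly $s$ variables.

{\bf Claim 3.} {\it Let $f$ have the form {\rm(1)}. Suppose that, for every $s$, a random
$s$-subcube detects $f$ with probability at most $\varepsilon$. Then
$L_q[Diag,B](n)>1/(2\varepsilon)$. If all variables of $f$ are essential, the same holds for
$Ess$.}

{\bf Proof.} Obtain $\tilde f$ from $f$ by a uniformly random permutation of the variables and
independent uniformly random negations of them. Every fixed subcube detects $\tilde f$ with
probability at most $\varepsilon$. The $2^\lambda$ choices of negations on $\Lambda$ give
different functions when all other choices are fixed. Hence no single function occurs with
probability greater than $1/4$.

Take a test of length at most $1/(2\varepsilon)$ and follow the branch on which all answers are
zero. With probability at least $1/2$, the function $\tilde f$ gives zero answers along this whole
branch. So at least two different functions do, and the test does not distinguish
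them.\hfill$\Box$

{\bf Claim 4.} {\it Let $f$ have the form {\rm(1)}. Let $U_1,\dots,U_r$ be nonempty sets of
variables outside $\Lambda$, and let $T_1,\dots,T_r$ be positive integers. Suppose that every
subcube detecting $f$ fixes, for some $i$, at least $T_i$ variables of $U_i$. Then
$$
L_q[Diag,B](n)>\frac1{2r}\min_i\left(1+\frac{\lambda}{2|U_i|}\right)^{T_i}.
$$
If all variables of $f$ are essential, the same holds for $Ess$.}

{\bf Proof.} Put $z_i=1+\lambda/(2|U_i|)$. Let $S$ be the set of variables fixed by a random
$s$-subcube. To detect $f$, the subcube must assign $1$ to all variables of $S\cap\Lambda$. So
the probability of detection is at most
$$
\sum_{i=1}^r z_i^{-T_i}\;{\bf E}\left[2^{-|S\cap\Lambda|}z_i^{|S\cap U_i|}\right].
$$
For a fixed $i$, give weight $1/2$ to the variables of $\Lambda$, weight $z_i$ to those of $U_i$,
and weight $1$ to the rest. The mean weight is $1$. The expectation above is the average product
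of $s$ weights of distinct variables, so it is at most $1$ by Maclaurin's inequality. Now apply
Claim 3 with $\varepsilon=r\max_iz_i^{-T_i}$.\hfill$\Box$

For $M\ge2$, let $G_M$ be the function of $\lceil\log M\rceil$ variables that equals $1$ iff its
input, read as a binary number, is less than $M$. It has exactly $M$ ones. Comparing the digits
one by one shows that it is read-once in $B_0$. If $M$ is odd, all its variables are essential.

{\bf Proof of Theorem 1.} Write $q=\prod_ip_i^{k_i}$, $w_i=\log p_i$ and $W=W(q)$.

Upper bound. Order the variables uniformly at random. Consider the $n+1$ subcubes obtained by
setting the first $j$ variables to zero, for $j=0,\dots,n$.

Let $p$ be a prime, let $f\not\equiv0$ be a read-once function of at most $n$ variables, and let
$b=\nu_p(N(f))$. Note that $b\log p\le n$. We claim that, with probability at least
$$
\pi_b=\prod_{j=1}^b\frac{j\log p}{n},
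$$
the number of ones of $f$ on some subcube of such a chain is not divisible by $p$. For $b=0$ the
whole cube works. For $b\ge1$, by Lemma 2, the first variable lowers the exponent to some $b'<b$
with probability at least $(b\log p)/n$. The remaining variables are again in uniformly random
order. All factors of $\pi_b$ are at most $1$, so $\pi_{b'}\ge\pi_{b-1}$, and the claim follows
by induction.

Now let $f\not\equiv0$ be a read-once function of $n$ variables. Put $b_i=\nu_{p_i}(N(f))$ and
$y_i=b_iw_i/n$. Since $N(f)\le2^n$, we have $\sum_iy_i\le1$. If some $b_i$ is zero, the whole
cube detects $f$. Otherwise, since $b!\ge(b/e)^b$, the chain detects $f$ with probability at
least $(y_i/e)^{b_i}$ for each $i$. It remains to choose $i$.

For $a,y>0$ we have $y\log(a/y)\le(a\log e)/e<0.54a$. Taking $a=(i+1)^{-2}$ gives
$$
y_i\log\frac e{y_i}\le y_i\bigl(\log e+2\log(i+1)\bigr)+\frac{0.54}{(i+1)^2}.
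$$
Divide by $\log(i+1)\ge1$ and sum over $i$:
$$
\sum_i\frac{y_i\log(e/y_i)}{\log(i+1)}\le\log e+2+0.54\left(\frac{\pi^2}6-1\right)
<4=\sum_i\frac{4w_i/W}{\log(i+1)}.
$$
Hence some $i$ satisfies $y_i\log(e/y_i)\le4w_i/W$, that is, $b_i\log(e/y_i)\le4n/W$. Apply
Claim 2 with $k=n+1$ and $\varepsilon=2^{-4n/W}$.

Lower bound. Let $L$ denote the test length to be bounded. Put
$$
E=\frac nW,\qquad v=\left\lceil\frac4\delta\right\rceil,\qquad
\gamma=\frac{\delta}{16(v+1)},\qquad c=\frac{\delta\gamma}{24}.
$$
If $\gamma E<\log(n+1)$, then $2^{cE}\le n\le L$ by Claim 1. So assume $\gamma E\ge\log(n+1)$.

Let $j(i)$ be the position of $p_i^{k_i}$ when these prime powers are listed in decreasing
order. Put $h_i=\min\{i,j(i)\}$ and $\ell_i=\log(h_i+1)$. Then
$$
k_iw_i\le\frac n{h_i},\qquad \frac{w_i}{W\ell_i}\le\frac1{h_i},\qquad
\sum_i\frac{w_i}{W\ell_i}\le2.\eqno(2)
$$
The first inequality holds because $j(i)k_iw_i\le\log q\le n$. The second holds because each of
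the first $h_i$ terms of $W$ is at least $w_i/\ell_i$. For the third, bound $1/\ell_i$ by
$1/\log(i+1)+1/\log(j(i)+1)$. By the rearrangement inequality,
$\sum_iw_i/\log(j(i)+1)\le W$.

Put $T_i=\lceil\gamma E/\ell_i\rceil$. As $h_i\le\omega\le n$, we have $\ell_i\le\gamma E$, and
so $T_i\le2\gamma E/\ell_i$. For each $i$ take $\lceil k_i/v\rceil+T_i-1$ copies of the function
$G_{p_i^v}$. All copies, for all $i$, have disjoint sets of variables. Let $U_i$ be the set of
variables of the copies belonging to $p_i$. Each such copy has at most $(v+1)w_i$ variables, so
$$
|U_i|\le\left(\frac{k_i}v+T_i\right)(v+1)w_i
\le\left(1+\frac\delta4\right)k_iw_i+\frac{\delta n}8\cdot\frac{w_i}{W\ell_i}.
$$
By (2) and the assumption $\log q\le(1-\delta)n$,
$$
|U_i|\le\frac{2n}{h_i},\qquad
\sum_i|U_i|\le\left(1+\frac\delta4\right)(1-\delta)n+\frac{\delta n}4
\le\left(1-\frac\delta2\right)n.
$$
Define $f$ by (1), where $g$ is the conjunction of all the copies and $\Lambda$ consists of the
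remaining $\lambda\ge\delta n/2$ variables. For large $n$ we have $\lambda\ge2$. If $q$ is odd,
all variables of $f$ are essential.

The number of ones of $f$ on a subcube is the product of the corresponding numbers for its
factors. If the subcube fixes fewer than $T_i$ variables of $U_i$, then at least
$\lceil k_i/v\rceil$ copies of $G_{p_i^v}$ are untouched, and the product is divisible by
$p_i^{k_i}$. If this happens for every $i$, the subcube does not detect $f$. So Claim 4 applies.
By Bernoulli's inequality,
$$
\left(1+\frac\lambda{2|U_i|}\right)^{T_i}\ge\left(1+\frac{\delta h_i}8\right)^{T_i}
\ge(1+h_i)^{\delta T_i/8}\ge2^{\delta\gamma E/8}=2^{3cE}.
$$
Thus $2\omega L>2^{3cE}$. Since $\omega\le n\le L$ and $L\ge2$, we obtain
$L^3>2^{3cE}$.\hfill$\Box$

{\bf Proof of Theorem 2.} For $a\in[0,1]$, let $C_a$ be the random subcube in which each
variable, independently, is free with probability $a$ and otherwise is fixed to a uniformly
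random value. Put
$$
a_0=\frac1{\sqrt3},\qquad d=\frac{1-a_0}2,\qquad\theta=1-d=\frac{1+a_0}2.
$$
Then $1/\theta=3-\sqrt3$ and $a_0^2+d^2=1-\theta^2$.

Upper bound. Let $Z_f$ be the residue of $\mu(f|_{C_{a_0}})$ modulo $3$. We claim that a
nonconstant read-once function $f$ in $B_0$ with $m$ essential variables satisfies
$$
\Pr[Z_f\ne t]\ge\theta^m
$$
for $t=0,1$, and also for $t=2$ if $m\ge2$.

We use induction on the formula. Since $1/2\equiv2\pmod3$, for a literal $Z_f$ takes the values
$0,1,2$ with probabilities $d,d,a_0$. This settles $m=1$. Negation exchanges the residues $0$ and
$1$ and preserves $2$.

Let $f=g\land h$. Then $Z_f=Z_gZ_h$ with independent factors, which gives the claim for $t=0$.
Let $t\ne0$. If $m=2$, then
$$
\Pr[Z_f=2]=2a_0d\le a_0^2+d^2=\Pr[Z_f=1]=1-\theta^2.
$$
If $m\ge3$, one of the factors, say $h$, has at least two essential variables. For each value of
$Z_g$, at most one value of $Z_h$ gives the product $t$. By the claim for $h$, this value is
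avoided with probability at least $\theta^m$.

The constant $1$ is detected by every subcube. So Claim 2 applies with $k=1$ and
$\varepsilon=\theta^n$.

Lower bound. Let $f$ be the conjunction of $\lambda$ variables and $\kappa$ disjunctions of two
variables, all variables being distinct, where $\lambda+2\kappa=n$. A disjunction has $0$ ones
modulo $3$ iff both its variables are free or both are fixed to zero. Hence $C_a$ detects $f$
with probability $\alpha(a)^\lambda\beta(a)^\kappa$, where
$$
\alpha(a)=\frac{1+a}2,\qquad\beta(a)=1-a^2-\frac{(1-a)^2}4.
$$
We have $\alpha(a_0)=\theta$, $\beta(a_0)=\theta^2$, $\alpha'(a_0)>0$ and $\beta'(a_0)<0$. The
functions $\ln\alpha$ and $\ln\beta$ are concave. So there are constants $c_1,c_2>0$ such that,
for all $a\in[0,1]$,
$$
\alpha(a)\le\theta e^{c_1(a-a_0)},\qquad\beta(a)\le\theta^2e^{-c_2(a-a_0)}.
$$
Take $\kappa=\lfloor c_1n/(2c_1+c_2)\rfloor$. Then $\lambda=\Theta(n)$ and
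$|\lambda c_1-\kappa c_2|=O(1)$. Therefore $\alpha(a)^\lambda\beta(a)^\kappa=O(\theta^n)$
uniformly in $a$.

A random $s$-subcube is $C_{1-s/n}$ conditioned on fixing exactly $s$ variables. This condition
has probability at least $1/(n+1)$, since $s$ is a mode of the corresponding binomial
distribution. So Claim 3 applies with $\varepsilon=O(n\theta^n)$. All variables of $f$ are
essential, so the bound holds for both problems.\hfill$\Box$

{\bf Proof of Theorem 3.}

Upper bound. Let $f\not\equiv0$ be read-once in $B_2$ and not detected by the whole cube. Then
$f$ is nonconstant, and $p$ divides the numerator of $\mu(f)$, so $h(f)>\log p$. By Lemma 3, some
subcube fixing at most $u=n/\log p$ variables detects $f$. The number of such subcubes is at most
$$
\sum_{j\le u}2^j\binom nj\le\left(\frac{2en}u\right)^u=(2e\log p)^{n/\log p}.
$$
Apply Claim 2 to the family of all of them, with $\varepsilon=1$.

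Lower bound. Put $K=\lceil\log p\rceil$ and $t=\lfloor n/(2K)\rfloor$. If $t=0$, then
$n\log\log p/\log p=O(\log n)$, and Claim 1 suffices. Let $t\ge1$, so that $t\ge n/(4K)$.

Take disjoint sets $U_1,\dots,U_K$ of $t$ variables each, and let $X_i$ be the sum modulo two of
the variables in $U_i$. Define $f$ by (1), where $g=G_p(X_1,\dots,X_K)$ and $\Lambda$ consists of
the remaining $\lambda\ge n/2$ variables. All variables of $f$ are essential.

If a subcube leaves a free variable in every $U_i$, then $(X_1,\dots,X_K)$ is uniformly
distributed on it. The number of ones of $f$ on this subcube is then zero or $p$ times a power
of two. So Claim 4 applies with all $T_i=t$, and for either problem the test length $L$ satisfies
$$
2KL>\left(1+\frac K2\right)^{t}\ge\left(1+\frac K2\right)^{n/(4K)}.
$$
Together with $K\le n\le L$, this gives the required bound.\hfill$\Box$

{\bf Summary and open problems.}

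The table gives the order of $\log L_q$. Its first two rows assume $q\le2^{(1-\delta)n}$ with
$\delta>0$ fixed. The entry for $Ess$ in the first row follows from \cite{V}.

\bigskip

{\centering
\begin{tabular}{|c|c|c|c|}
\hline
Basis & Modulus & $Diag$ & $Ess$\\\hline
$B_0$ & even $q$ & $n/W(q)+\log n$ & $\log n$\\\hline
$B_0$ & odd $q$ & \multicolumn{2}{c|}{$n/W(q)+\log n$}\\\hline
$B_0$ & odd prime $p$ & \multicolumn{2}{c|}{$n/\log p+\log n$}\\\hline
$B_2$ & odd prime $p\le2^n$ & \multicolumn{2}{c|}{$n\log\log p/\log p+\log n$}\\\hline
\end{tabular}\par
}

\bigskip

We leave three questions open.

\begin{enumerate}
\item What is the base of the exponential growth of $L_p[Diag,B_0](n)$ for a fixed prime $p\ge5$?
\item What is the order of $\log L_q[Diag,B_0](n)$ when $q=2^{n-o(n)}$ has only small prime
divisors?
\item What is the order of $\log L_q[Diag,B_2](n)$ for general composite $q$?
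\end{enumerate}

\end{document}
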